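\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tR}{\widetilde{\mathcal{R}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tk}{^{\otimes k}}
\allowdisplaybreaks

\begin{document}

\title{Information Embedding in Degraded Broadcast Channels: Capacity under Erasures and Multi-Letter Gains under Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In broadcast information embedding (IE), one encoder hides several messages in a host sequence under a distortion constraint, and some decoders may have to restore the host losslessly. For finite-alphabet degraded broadcast channels (BC) with two decoders, Kotagiri and Laneman found the capacity region when the worse decoder restores the host. They gave inner and outer bounds when no decoder, or only the better one, does so.

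This paper first treats channels in which the decoders see the output of an arbitrary host-dependent channel through erasures that are independent of the data. The capacity region is found in single-letter form for any number of decoders and every pattern of host recovery, provided that the worst decoder restoring the host, if there is one, has positive reversible IE capacity. This closes both gaps for these channels.

The paper then treats two decoders with host recovery at the better one. A tighter outer bound is proved for every degraded BC. If the worse output is a function of the better output, and an optimal input satisfies a rank condition and a non-degeneracy condition, multi-letter codes meet the sum-rate bound to first order as the rate of the worse decoder tends to zero. For an explicit family with binary host, binary input and Hamming distortion, no fixed number of letters makes the Kotagiri--Laneman inner bound tight, or even tight within a constant factor over the family.
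\end{abstract}

\section{Introduction}
An information embedding (IE) system conveys messages by making small changes to a host signal. Watermarking and the annotation of archived media are typical uses \cite{chen01,moulin03}. Since the encoder sees the whole host in advance, the host acts as a channel state known non-causally, as in the model of Gel'fand and Pinsker \cite{gp80}.

\subsection{Forms of Broadcast IE}
Let $S$ be the host, $X$ the embedded signal and $Y$ the channel output. A single decoder that wants only the message can be served at rate $\max[\II(U;Y)-\II(U;S)]$ \cite{gp80,moulin03}. If it must also restore the host, the embedding is called \emph{reversible}, and the capacity is \cite{kalker02}
\begin{equation}\label{eq:C}
C(\Delta)=\max_{p(x|s):\ \EE d(S,X)\le\Delta}\,[\II(X,S;Y)-\HH(S)].
\end{equation}

Kotagiri and Laneman \cite{kl07} extended these problems to multiple access channels and to degraded broadcast channels (BC). We are concerned with the latter. The better decoder observes $Y$ and decodes two messages. The worse decoder observes a degraded version $Z$ of $Y$ and decodes the second message. Their results depend on who restores the host.
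\begin{itemize}
\item \textbf{Case $A'$, neither decoder:} inner and outer bounds \cite[Proposition~3]{kl07}, adapted from Steinberg \cite{steinberg05}.
\item \textbf{Case $B'$, the better decoder:} inner and outer bounds \cite[Theorems~3 and~4]{kl07}.
\item \textbf{Cases $C'$ and $D'$, both decoders or the worse one:} the capacity region, which is the same in the two cases \cite[Theorem~5 and Corollary~2]{kl07}.
\end{itemize}

Without a distortion constraint, Case~$A'$ is solved when the better decoder is given the state \cite{steinberg05} and when one output is a deterministic function of input and state \cite{farsani11,lw13}. A formula for all degraded channels is announced in the preprint \cite{tyagi09}. Its error analysis does not appear to cover a correct first-layer codeword paired with a wrong intermediate one, and the later paper \cite{farsani11} regards the problem as open. We do not use that formula. For Case~$B'$, we know of no improvement on the bounds of \cite{kl07}.

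Two-letter codes are known to beat single-letter inner bounds in other broadcast problems. Nair and Yazdanpanah \cite{ny17} showed this for superposition coding with three receivers, and Huang, Liu and Liu \cite{hll26} for Marton's region. The setting of \cite{ny17} is the closer one, because the host enters the rate expressions of Case~$B'$ much as a third receiver would.

\subsection{Summary of Results}
\subsubsection{Erasure-degraded BC IE}
In Section~\ref{sec:erasure}, each decoder sees $Y$ through data-independent erasures. The host distribution, the distortion measure and the channel $p(y|x,s)$ are arbitrary. Theorem~\ref{thm:erasure} gives the capacity region for any number of decoders and any pattern of host recovery. It assumes only that the worst decoder restoring the host, if any, has positive reversible capacity. With two decoders, it shows that the inner bounds of \cite{kl07} for Cases~$A'$ and~$B'$ are tight on this class. No decoder needs to be informed or noiseless.

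\subsubsection{Host recovery at the better decoder}
Section~\ref{sec:B} studies Case~$B'$ on other channels.
\begin{itemize}
\item Theorem~\ref{thm:outer} is an outer bound for every degraded BC, contained in the outer bound of \cite{kl07}.
\item Theorem~\ref{thm:quant} assumes that $Z$ is a function of $Y$ and that an optimal input is regular in the sense of Definition~\ref{def:regular}. It shows that the capacity region is tangent to the line $R_1+R_2=C(\Delta)$ at $R_2=0$. It also determines the whole region, up to a factor tending to one, as $\Delta$ decreases to a threshold at which $C(\Delta)=0$.
\item Theorem~\ref{thm:example} gives channels with a binary host for which no $k$-letter extension of the inner bound of \cite{kl07} is the capacity region. Over this family, each such extension underestimates the largest rate of the worse decoder by an unbounded factor. The outer bound of \cite{kl07} overestimates it by an unbounded factor.
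\end{itemize}
We do not determine the capacity regions of Cases~$A'$ and~$B'$ for arbitrary degraded channels.

\subsection{Notation}
Capital letters denote random variables and calligraphic letters their alphabets, all of which are finite. The index $i$ refers to a decoder and $j$ to a time, with $X^j=(X_1,\dots,X_j)$ and $X_{j+1}^n=(X_{j+1},\dots,X_n)$. Entropy, mutual information and divergence are written $\HH$, $\II$ and $\DD$, and are measured in nats. Distributions are row vectors, channels are matrices, and $\otimes k$ denotes a $k$-fold tensor power.

\section{Degraded BC IE}\label{sec:model}
This section sets up the model of \cite{kl07} for $m$ decoders and records its inner bound. The host $S^n$ is i.i.d.\ with law $p(s)$. The messages $W_1,\dots,W_m$ are independent of each other and of the host, and $W_i$ is uniform on a set of size $\lceil e^{nR_i}\rceil$. The channel is memoryless, has no feedback, and has law
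\[
p(y_{(1)}|x,s)\,p(y_{(2)}|y_{(1)})\cdots p(y_{(m)}|y_{(m-1)}).
\]
Decoder~$i$ observes $Y_{(i)}^n$. A decoder can simulate every worse one, so a pattern of host recovery is described by one number $r\in\{0,\dots,m\}$: Decoders $1,\dots,r$ restore the host. For $m=2$, the values $r=0,1,2$ give Cases $A'$, $B'$ and $C'$ (or $D'$).

\begin{definition}
A \emph{BC IE code} has an encoder mapping $(W_1,\dots,W_m,S^n)$ to $X^n$, and $m$ decoders. Decoder~$i$ estimates $(W_i,\dots,W_m)$, and also $S^n$ if $i\le r$. The distortion of the code is $D^{(n)}=\frac1n\sum_j\EE d(S_j,X_j)$, where $d$ is finite and non-negative.
\end{definition}

\begin{definition}
A rate tuple is \emph{achievable} if there are codes with $\limsup_n D^{(n)}\le\Delta$ for which the probability that some estimate is wrong tends to zero. The capacity region $\cC_r(\Delta)$ is the closure of the set of achievable tuples.
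\end{definition}

\begin{definition}
Auxiliary variables $T$ are said to be in $\cP(\Delta)$ if the joint law is $p(s)p(t,x|s)$ times the channel law and $\EE d(S,X)\le\Delta$. We assume that such laws exist. Variables $U_1,\dots,U_m$ are \emph{nested} if each $U_{i+1}$ is a function of $U_i$. We always take $U_{m+1}$ to be constant.
\end{definition}

For $r\ge1$, let $C_r(\Delta)$ be the right side of (\ref{eq:C}) with $Y_{(r)}$ in place of $Y$. Let $\tR_r(\Delta)$ be the set of real vectors, with coordinates of either sign, such that
\begin{equation}\label{eq:inner}
R_i\le \II(U_i;Y_{(i)}|U_{i+1})-\II(U_i;S|U_{i+1}),\qquad 1\le i\le m,
\end{equation}
for some nested $U_1,\dots,U_m$ in $\cP(\Delta)$. If $r\ge1$, we also require $S$ to be a function of $U_r$.

\begin{proposition}\label{prop:inner}
If $r=0$ or $C_r(\Delta)>0$, every non-negative vector of $\tR_r(\Delta)$ lies in $\cC_r(\Delta)$.
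\end{proposition}
\noindent\textbf{Proof:} See Appendix~\ref{app:inner}.

\noindent\textit{Remarks}
\begin{itemize}
\item For $m=2$ these are the inner bounds of \cite{steinberg05,kl07}. The extension to $m$ decoders is routine and is included for completeness.
\item If $C_r(\Delta)<0$, Decoder~$r$ cannot restore the host and $\cC_r(\Delta)$ is empty. Only the boundary case $C_r(\Delta)=0$ is left out.
\end{itemize}

\section{Erasure-Degraded BC IE}\label{sec:erasure}
This section gives the capacity region when the decoders differ only in the fraction of symbols that they lose.

\begin{definition}
Let $Y$ be the output of an arbitrary channel $p(y|x,s)$, and let $\xi$ be uniform on $[0,1]$ and independent of $(X,S,Y)$. Put $G_t=Y$ if $\xi\le t$ and $G_t=*$ otherwise, where $*\notin\cY$. The BC is \emph{erasure-degraded} if $Y_{(i)}=G_{\pi_i}$ for some $1\ge\pi_1\ge\dots\ge\pi_m>0$.
\end{definition}

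\begin{theorem}\label{thm:erasure}
Let the BC be erasure-degraded, and suppose that $r=0$ or $C_r(\Delta)>0$. Then $\cC_r(\Delta)$ is the set of non-negative rate tuples such that
\begin{subequations}\label{eq:cap}
\begin{align}
\sum_{i=1}^r\frac{R_i}{\pi_i}&\le \II(X,S;Y|U_{r+1})-\frac{1}{\pi_r}\HH(S|U_{r+1}),\label{eq:capa}\\
R_i&\le\pi_i\II(U_i;Y|U_{i+1})-\II(U_i;S|U_{i+1}),\qquad r<i\le m,\label{eq:capb}
\end{align}
\end{subequations}
for some nested $U_{r+1},\dots,U_m$ in $\cP(\Delta)$. For $r=0$, (\ref{eq:capa}) is omitted. It suffices to let $U_i$ take at most $|\cX||\cS|+m$ values for each value of $U_{i+1}$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{app:erasure}.

\noindent\textit{Remarks}
\begin{itemize}
\item The gap in Case~$B'$ arises in \cite{kl07} because the bounds on $R_1$ and $R_2$ call for different auxiliary variables. We bound a weighted sum of the rates instead. The auxiliary variables are built from fictitious outputs $G_\theta$, where $\theta$ depends on the weights.
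\item Fictitious outputs are in the spirit of the auxiliary receivers of Gohari and Nair \cite{gn22}. For $m\ge3$ we also enhance some of the channels, a device used in \cite{wss06} for Gaussian channels and in \cite{ty12} for layered erasure channels.
\item The erasure probability may not depend on the symbol. In Theorem~\ref{thm:example}, $Z$ is obtained by always erasing two values of $Y$ and never the third, and the inner bound is not tight.
\end{itemize}

\section{Host Recovery at the Better Decoder}\label{sec:B}
In this section $m=2$ and $r=1$. We write $(Y,Z)=(Y_{(1)},Y_{(2)})$ and $\cC_{B'}=\cC_1$, so that $C_1(\Delta)=C(\Delta)$.

\begin{definition}
Let $\tR^{(k)}(\Delta)$ be the set of real pairs such that
\begin{subequations}\label{eq:kletter}
\begin{align}
kR_1&\le\II(X^k,S^k;Y^k|U)-\HH(S^k|U),\label{eq:k1}\\
kR_2&\le\II(U;Z^k)-\II(U;S^k),\label{eq:k2}
\end{align}
\end{subequations}
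for some $p(u,x^k|s^k)$ with average distortion at most $\Delta$. Its non-negative part $\cR^{(k)}(\Delta)$ is the \emph{$k$-letter inner bound}.
\end{definition}

The region $\cR^{(1)}(\Delta)$ is the inner bound of \cite[Theorem~3]{kl07}. The set $k\tR^{(k)}(\Delta)$ is the set $\tR_1(\Delta)$ of the $k$-fold channel, since the best choice in (\ref{eq:inner}) is $U_1=(U_2,X^k,S^k)$. It is therefore convex by Lemma~\ref{lem:basic} below. Moreover, $\cR^{(k)}(\Delta)\subseteq\cC_{B'}(\Delta)$ when $C(\Delta)>0$; see Appendix~\ref{app:inner}.

The outer bound $\cR^o_{\rm KL}(\Delta)$ of \cite[Theorem~4]{kl07} consists of the rate pairs with
\begin{equation}\label{eq:KLouter}
R_1\le\II(X,S;Y|U)-\HH(S|U),\qquad R_2\le\II(U,V;Z)-\II(U,V;S)
\end{equation}
for some $(U,V)$ in $\cP(\Delta)$. We also write $\cT(\Delta)$ for the triangle of non-negative pairs with $R_1+R_2\le C(\Delta)$.

\subsection{General Degraded Channels}
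We begin with an outer bound that holds for every degraded BC.

\begin{theorem}\label{thm:outer}
Let $G$ be the output of any finite channel $p(g|y)$ with input $Y$. Let $\cR^o_G(\Delta)$ be the set of non-negative pairs such that
\begin{subequations}\label{eq:outer}
\begin{align}
R_2&\le\II(U;Z)-\II(U;G)+\II(V;G)-\II(V;S),\label{eq:outera}\\
R_1+R_2&\le\II(U;Z)+\II(X,S;Y|U)-\HH(S),\label{eq:outerb}
\end{align}
\end{subequations}
for some $(U,V)$ in $\cP(\Delta)$, each taking at most $|\cX||\cS|+2$ values. Then
\[
\cC_{B'}(\Delta)\subseteq\bigcap_G\cR^o_G(\Delta)\subseteq\cR^o_{\rm KL}(\Delta)\cap\cT(\Delta).
\]
\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{app:outer}.

\noindent\textit{Remarks}\\
This bound applies the auxiliary-receiver approach of \cite{gn22}. It is tight when $Z=G_\pi$ and $C(\Delta)>0$. To see this, add $1-\alpha$ times (\ref{eq:outera}) to $\alpha$ times (\ref{eq:outerb}). For $0\le\alpha<\pi$, take $G=G_\theta$ with $\theta=(\pi-\alpha)/(1-\alpha)$. The terms in $U$ cancel, leaving the value of $\alpha R_1+R_2$ that the inner bound attains with $V$. For $\pi\le\alpha\le1$, a constant $G$ gives $\alpha R_1+R_2\le\alpha C(\Delta)$.

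\subsection{Quantized Channels}
We next suppose that the worse decoder observes a function of $Y$.

\begin{definition}\label{def:regular}
A law $p^*(x,s)$ is \emph{regular} if
\begin{itemize}
\item[a)] the vectors $p(\cdot|x,s)$ with $p^*(x,s)>0$ span $\mathbb{R}^{\cY}$, and
\item[b)] $\II(X;Z|S)>0$ under $p^*$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:quant}
Let $Z$ be a function of $Y$.
\begin{enumerate}
\item Suppose that $C(\Delta)>0$ and that a regular law attains the maximum in (\ref{eq:C}). Then there is $\gamma>0$ such that, for all sufficiently small $R>0$,
\[
\bigl(C(\Delta)-R-R^{1+\gamma},\,R\bigr)\in\cC_{B'}(\Delta).
\]
\item Suppose that $C(\Delta_0)=0$, that a regular law attains this maximum, and that $C(\Delta)>0$ for $\Delta>\Delta_0$. Then, for every $\epsilon\in(0,1)$ and all $\Delta>\Delta_0$ sufficiently close to $\Delta_0$,
\[
(1-\epsilon)\,\cT(\Delta)\subseteq\cC_{B'}(\Delta)\subseteq\cT(\Delta).
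\]
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{app:quant}.

\noindent\textit{Remarks}
\begin{itemize}
\item Under these hypotheses, a small rate sent to the worse decoder costs no more, to first order, than the same rate sent to the better one. This holds however weakly $Z$ depends on $X$.
\item The proof perturbs a product input law, as in local information geometry \cite{bz08}. The perturbation is a difference of two $k$-fold tensor powers. It leaves the law of $S^k$ unchanged, and its effect on $Y^k$ is, up to an exponentially small part, a function of $Z^k$.
\end{itemize}

\subsection{A Binary Host}
We finally show that these gains need unboundedly many letters. Let $\cS=\cX=\{0,1\}$ and $\Pr[S=1]=1/20$, and let $d$ be Hamming distortion. For $0<\rho\le1/3$, let $p(y|x,s)$ be
\begin{equation}\label{eq:example}
\begin{array}{c|ccc}
 & y=0 & y=1 & y=2\\ \hline
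s=0,\ x=0 & (1+\rho)/2 & 0 & (1-\rho)/2\\
s=0,\ x=1 & 0 & (1-\rho)/2 & (1+\rho)/2\\
s=1,\ \text{any } x & (1-\rho)/2 & 0 & (1+\rho)/2
\end{array}
\end{equation}
and let $Z$ be the indicator of $Y=2$.

\begin{theorem}\label{thm:example}
For this model there is $\Delta_0=\Delta_0(\rho)\in(0,1/2)$ such that $C(\Delta_0)=0$ and $C(\Delta)>0$ for $\Delta>\Delta_0$. For $\Delta\ge\Delta_0$, every law attaining $C(\Delta)$ is regular. For $\Delta>\Delta_0$ and $k\ge1$, every pair in $\cR^{(k)}(\Delta)$ satisfies
\begin{equation}\label{eq:kconverse}
R_2\le\Gamma_k\,[C(\Delta)-R_1-R_2],\qquad \Gamma_k=2\cdot216^k\bigl((1+6\rho)^k-1\bigr)^2.
\end{equation}
Consequently:
\begin{enumerate}
\item For each fixed $\rho$ and $\Delta>\Delta_0$, the inclusion $\cR^{(k)}(\Delta)\subseteq\cC_{B'}(\Delta)$ is strict for every $k$.
\item For every $k$ and $\epsilon\in(0,1)$, there are $\rho$ and $\Delta>\Delta_0$ for which the largest $R_2$ is
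\begin{itemize}
\item at most $\epsilon C(\Delta)$ in each of $\cR^{(1)}(\Delta),\dots,\cR^{(k)}(\Delta)$,
\item between $(1-\epsilon)C(\Delta)$ and $C(\Delta)$ in $\cC_{B'}(\Delta)$, and
\item at least $C(\Delta)/\epsilon$ in $\cR^o_{\rm KL}(\Delta)$.
\end{itemize}
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{app:example}.

\noindent\textit{Remarks}
\begin{itemize}
\item The second assertion concerns ratios. It is proved for $\Delta$ near $\Delta_0$, where the rates themselves are small.
\item The unbounded ratio is caused by host recovery. In Case~$A'$ the inner bound contains both single-user capacities, so by time sharing it is within a factor two of the capacity region.
\end{itemize}

\appendix
We first collect two tools. For random sequences $A^n,B^n$ and a random variable $M$, telescoping $\HH(A^j,B_{j+1}^n|M)$ gives the following form of the Csisz\'ar sum identity \cite{ek11}:
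\begin{equation}\label{eq:csiszar}
\HH(A^n|M)-\HH(B^n|M)=\sum_{j=1}^n\bigl[\HH(A_j|M,A^{j-1},B_{j+1}^n)-\HH(B_j|M,A^{j-1},B_{j+1}^n)\bigr].
\end{equation}

\begin{lemma}\label{lem:basic}
The set $\tR_r(\Delta)$ is closed and convex. It is unchanged if $U_i$ is limited to $|\cX||\cS|+m$ values for each value of $U_{i+1}$. For $\mu\ge0$, the function $\sigma(\mu,\Delta)=\max\{\mu\cdot R:R\in\tR_r(\Delta)\}$ is continuous in $\mu$, and is non-decreasing and right-continuous in $\Delta$.
\end{lemma}
\noindent\textbf{Proof:}
To mix two laws, select one by a variable independent of $S$ and append the selector to every $U_i$, $i\le m$. The bounds (\ref{eq:inner}) with $i<m$ are averaged, and the last is at least the average. This gives convexity.

For $i=m,\dots,1$ and each value of $U_{i+1}$, reweight the values of $U_i$ by Carath\'eodory's theorem. We preserve the conditional law of $(X,S)$ and the contributions to the bounds on $R_1,\dots,R_i$, which needs at most $|\cX||\cS|+i$ values. The other bounds, the distortion and the functional constraints are unaffected. With bounded alphabets the admissible laws form a compact set, and the remaining claims follow.\hfill$\blacksquare$

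\subsection{Proof of Proposition~\ref{prop:inner}}\label{app:inner}
Fix a non-negative $R\in\tR_r(\Delta)$. If $r\ge1$, take $U_i=(X,S)$ for $i\le r$ and $U_i$ constant otherwise. This shows that $\tR_r(\Delta)$ contains the vector whose only non-zero coordinate is $R_r=C_r(\Delta)$. By convexity, and since $\cC_r(\Delta)$ is closed, we may assume $R_r>0$.

Delete every layer with $R_i=0$. The deleted bounds are non-negative, so by degradedness the bounds of the retained layers do not decrease. A deleted decoder simulates the next worse retained decoder, if there is one, and otherwise has nothing to decode. After lowering the rates slightly, we may thus assume that (\ref{eq:inner}) holds with slack $3\delta>0$ in every layer. We use the typical sets and the covering and typicality lemmas of \cite[Chapters~2 and~3]{ek11}.

\begin{itemize}
\item \textbf{Code construction:} For $i=m,\dots,1$, attach to each codeword of layer $i+1$ one bin for each value of $W_i$. Fill each bin with $\lceil e^{n[\II(U_i;S|U_{i+1})+\delta]}\rceil$ codewords, drawn independently and memorylessly from $p(u_i|u_{i+1})$.
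\item \textbf{Encoding:} For $i=m,\dots,1$, select the first codeword in bin $W_i$ that is jointly typical with the selected parent and $S^n$. Draw $X^n$ memorylessly from $p(x|u_1,s)$. If a selection fails, send a fixed sequence.
\item \textbf{Decoding:} Decoder~$i$ finds the codewords of layers $m,\dots,i$ in turn by joint typicality. If $i\le r$, it obtains the host symbol by symbol from the codeword of layer~$r$.
\item \textbf{Probability of error:} With probability tending to one, all selections succeed and the selected words, host, input and outputs are jointly typical. The codeword of layer $r$ then determines $S^n$ exactly.

Consider a child of the selected parent in layer $l\ge i$. If it is not selected, deleting it does not change the transmission. Given the parent, it is independent of the outputs of the code from which it has been deleted. Hence the probability that it is unselected and yet passes the test of Decoder~$i$ is at most $e^{-n[\II(U_l;Y_{(i)}|U_{l+1})-\delta]}$. Since $\II(U_l;Y_{(i)}|U_{l+1})\ge\II(U_l;Y_{(l)}|U_{l+1})$, the union bound tends to zero.
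\item \textbf{Average distortion:} Fix a realization of the codebook and of the encoder's draws for which the probability of an error or an atypical $(S^n,X^n)$ is small. Since $d$ is bounded, the distortion exceeds $\Delta$ by an arbitrarily small amount. A diagonal argument completes the proof.
\end{itemize}

Applied to the $k$-fold channel, the proposition achieves $\cR^{(k)}(\Delta)$ at block lengths divisible by $k$. For other lengths, assume $R_1>0$ as above and append the fewer than $k$ leftover host symbols to $W_1$. This multiplies the error probability by at most a constant, and changes the rates and distortion by $o(1)$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:erasure}}\label{app:erasure}
\subsubsection{Achievability}
We have $\II(U_i;Y_{(i)}|U_{i+1})=\pi_i\II(U_i;Y|U_{i+1})$, so the case $r=0$ is Proposition~\ref{prop:inner}. Let $r\ge1$, and put $U=U_{r+1}$ and $I_0=\II(X;Y|U,S)$. Since $\II(S;Y|U)\le\HH(S|U)$, inequality (\ref{eq:capa}) gives $\sum_{i\le r}R_i/\pi_i\le I_0$. We can therefore choose $Q\in\{1,\dots,r\}$, independent of all other variables, with $\Pr[Q=i]\,I_0=R_i/\pi_i$ for $i<r$.

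For $i\le r$, let $U_i$ consist of $(U,S,Q)$, together with $X$ when $Q\ge i$. These variables are nested. For $i<r$, the right side of (\ref{eq:inner}) is $\pi_i\Pr[Q=i]I_0=R_i$. For $i=r$ it is
\[
\pi_r\Bigl[\II(X,S;Y|U)-\sum_{i<r}R_i/\pi_i\Bigr]-\HH(S|U)\ge R_r.
\]
Proposition~\ref{prop:inner} now applies.

\subsubsection{Converse}
Consider a sequence of codes achieving $R$. Define all the sequences $G_t^n$, $0\le t\le1$, from the same $Y^n$ and $\xi^n$. For a function $M$ of the messages and the host, put
\[
h_M(t)=\begin{cases}\HH(G_t^n|M)-nh_b(t),&0\le t\le1,\\[1mm] t\sum_{j}\HH(Y_j|M),&t<0,\end{cases}
\]
where $h_b$ is the binary entropy function. On $[0,1]$, the next lemma is a form of Han's subset inequalities \cite{han78}.

\begin{lemma}\label{lem:concave}
The function $h_M$ is concave on $(-\infty,1]$, and $h_M(0)=0$.
\end{lemma}
\noindent\textbf{Proof:}
For $t\in[0,1]$, $h_M(t)$ is the average of $\HH(Y_A|M)$ over the random set $A=\{j:\xi_j\le t\}$. Give each position its own inclusion probability and differentiate. This yields $h_M'(t)=\sum_j\EE_A\HH(Y_j|M,Y_{A\setminus\{j\}})$. The derivative is non-increasing because $A$ grows with $t$. At $t=0$ it equals the slope used for $t<0$.\hfill$\blacksquare$

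Let $M_i=(W_i,\dots,W_m)$ for $i>r$ and $M_i=(W_i,\dots,W_m,S^n)$ for $i\le r$, with $M_{m+1}$ constant. Decoder~$i$ recovers $M_i$, and $\HH(M_i|M_{i+1})=\HH(W_i)+\II(M_i;S^n|M_{i+1})$. Fano's inequality gives
\begin{equation}\label{eq:fano}
nR_i\le\II(M_i;G_{\pi_i}^n|M_{i+1})-\II(M_i;S^n|M_{i+1})+o(n).
\end{equation}

\emph{Step 1: reduction to $r\le1$.}
Suppose $r\ge2$, and let
\[
f_i(t)=\II(X^n,S^n;G_t^n|M_i)=h_{M_i}(t)-t\sum_j\HH(Y_j|X_j,S_j).
\]
By Lemma~\ref{lem:concave}, $f_i(t)/t$ is non-increasing on $(0,1]$. The first term on the right of (\ref{eq:fano}) is $f_{i+1}(\pi_i)-f_i(\pi_i)$. Divide (\ref{eq:fano}) by $\pi_i$ and sum over $i\le r$, using $f_1\ge0$ and $f_{i+1}(\pi_i)/\pi_i\le f_{i+1}(\pi_{i+1})/\pi_{i+1}$ for $i<r$. With $R'=\pi_r\sum_{i\le r}R_i/\pi_i$, we obtain
\begin{align*}
nR'&\le f_{r+1}(\pi_r)-n\HH(S)+o(n)\\
&=\II(M_1;G_{\pi_r}^n|M_{r+1})-\II(M_1;S^n|M_{r+1})+o(n).
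\end{align*}
Thus $(R',R_{r+1},\dots,R_m)$ satisfies (\ref{eq:fano}) for Decoders $r,\dots,m$ and the nested variables $M_1,M_{r+1},\dots,M_m$, of which only the first contains the host. The steps below use nothing else about the decoders. Also, (\ref{eq:capa}) for $R'$ in the reduced system is (\ref{eq:capa}) in the original one. We may therefore assume $r\le1$.

It now suffices to show $R\in\tR_r(\Delta)$. Indeed, for $r=1$ the first bound in (\ref{eq:inner}) is at most $\pi_1\II(X,S;Y|U_2)-\HH(S|U_2)$. The set $\tR_r(\Delta)$ is closed, convex and closed under decreasing a coordinate. So we need only prove
\begin{equation}\label{eq:goal}
\mu\cdot R\le\sigma(\mu,\Delta)\qquad\text{for all }\mu\ge0.
\end{equation}

\emph{Step 2: ordering the weights.}
Suppose $\mu_i<\mu_{i-1}$, and let $\mu'$ be $\mu$ with $\mu_i$ raised to $\mu_{i-1}$. In a tuple attaining $\sigma(\mu',\Delta)$, replace $U_i$ by $U_{i+1}$. This is allowed because $i\ge2>r$. The $i$th bound becomes zero. Since $\pi_{i-1}\ge\pi_i$, the $(i-1)$th bound becomes at least the sum of the two old bounds. Hence $\sigma(\mu',\Delta)\le\sigma(\mu,\Delta)$, while $\mu\cdot R\le\mu'\cdot R$ because $R\ge0$.

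Doing this for $i=2,\dots,m$ and using continuity in $\mu$, we may assume $0<\mu_1<\dots<\mu_m$. Put $\mu_0=0$, $\pi_0=\pi_1$ and $w_i=\mu_i-\mu_{i-1}$.

\emph{Step 3: enhanced and fictitious outputs.}
Let $P$ be the least concave majorant on $[0,\mu_m]$ of the points $(\mu_i,\mu_i\pi_i)$, $0\le i\le m$. Put $\bar\pi_0=\pi_0$ and $\bar\pi_i=P(\mu_i)/\mu_i$ for $i\ge1$. Let $\theta_i$ be the slope of $P$ on $[\mu_{i-1},\mu_i]$. All the points lie on or below the line of slope $\pi_1$ through the origin. Therefore
\[
\pi_i\le\bar\pi_i\le\pi_1,\qquad \bar\pi_m=\pi_m,\qquad \pi_1=\theta_1\ge\dots\ge\theta_m,\qquad \mu_i\bar\pi_i=\mu_{i-1}\bar\pi_{i-1}+w_i\theta_i.
\]
Some of the slopes may be negative. We can bound the weighted sum as
\begin{align}
n\,\mu\cdot R-o(n)
&\stackrel{(a)}{\le}\sum_i\mu_i\bigl[\II(M_i;G_{\bar\pi_i}^n|M_{i+1})-\II(M_i;S^n|M_{i+1})\bigr]\nonumber\\
&\stackrel{(b)}{=}\mu_m\bigl[h_{M_{m+1}}(\pi_m)-n\HH(S)\bigr]\nonumber\\
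&\qquad+\sum_i\bigl[\mu_{i-1}h_{M_i}(\bar\pi_{i-1})-\mu_ih_{M_i}(\bar\pi_i)+w_i\HH(S^n|M_i)\bigr]\nonumber\\
&\stackrel{(c)}{\le}\mu_m\Bigl[\pi_m\sum_j\HH(Y_j)-n\HH(S)\Bigr]+\sum_iw_i\bigl[\HH(S^n|M_i)-h_{M_i}(\theta_i)\bigr],\label{eq:chain}
\end{align}
where\\
(a) uses (\ref{eq:fano}) and the fact that $G_{\pi_i}$ is a degraded version of $G_{\bar\pi_i}$,\\
(b) uses $\II(M_i;G_t^n|M_{i+1})=h_{M_{i+1}}(t)-h_{M_i}(t)$ and collects the terms in each $M_i$, and\\
(c) uses subadditivity of entropy, and Lemma~\ref{lem:concave} in the form $\mu_ih_{M_i}(\bar\pi_i)\ge\mu_{i-1}h_{M_i}(\bar\pi_{i-1})+w_ih_{M_i}(\theta_i)$.

\emph{Step 4: auxiliary variables.}
If $\theta_i\le0$, let $U_{ij}$ be constant. If $\theta_i>0$, let
\[
U_{ij}=\bigl(M_i,\ S^{j-1},\ (G_{\theta_l,\,j+1}^n:\ l\ge i,\ \theta_l>0)\bigr),
\]
where $G_{\theta,\,j+1}^n$ denotes positions $j+1,\dots,n$ of $G_\theta^n$. For each $j$ these variables are nested. By memorylessness, $U_{1j}\leftrightarrow(X_j,S_j)\leftrightarrow Y_j$ is a Markov chain. We claim that
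\begin{equation}\label{eq:single}
\HH(S^n|M_i)-h_{M_i}(\theta_i)\le\sum_j\bigl[\HH(S_j|U_{ij})-\theta_i\HH(Y_j|U_{ij})\bigr].
\end{equation}
For $\theta_i\le0$, this follows by removing the conditioning on $M_i$.

For $\theta_i>0$, apply (\ref{eq:csiszar}) to $S^n$ and $G_{\theta_i}^n$. Since $\theta_l\le\theta_i$ for $l\ge i$, the other sequences in $U_{ij}$ arise from $G_{\theta_i,\,j+1}^n$ by further independent erasures. They can be added to the conditioning without changing any term. Finally, $\xi_j$ is independent of $(U_{ij},Y_j)$, so $\HH(G_{\theta_i,j}|U_{ij})=h_b(\theta_i)+\theta_i\HH(Y_j|U_{ij})$. This gives (\ref{eq:single}) with equality.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $U_i=(J,U_{iJ})$ for $i\le m$, and $(S,X,Y)=(S_J,X_J,Y_J)$. These variables are nested and in $\cP(D^{(n)})$. If $r=1$, then $U_1$ determines $S$, because $\theta_1>0$. Writing $\phi(U,\theta)=\HH(S|U)-\theta\HH(Y|U)$, we get from (\ref{eq:chain}) and (\ref{eq:single})
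\begin{equation}\label{eq:almost}
\mu\cdot R-o(1)\le\mu_m[\pi_m\HH(Y)-\HH(S)]+\sum_iw_i\phi(U_i,\theta_i).
\end{equation}

\emph{Step 5: removing the enhancement.}
Call $i$ a contact index if $\bar\pi_i=\pi_i$. The indices $0$, $1$ and $m$ are contact indices. If $a<b$ are consecutive contact indices, then $P$ is linear on $[\mu_a,\mu_b]$. Hence $\theta_i=\theta_b$ for $a<i\le b$, and
\begin{equation}\label{eq:block}
\sum_{a<i\le b}w_i\theta_i=\mu_b\pi_b-\mu_a\pi_a=\sum_{a<i\le b}(\mu_i\pi_i-\mu_{i-1}\pi_{i-1}).
\end{equation}
Among $U_{a+1},\dots,U_b$ choose one that maximizes $\phi(\cdot,\theta_b)$, and let $U'_i$ equal it for all $a<i\le b$. The new variables are nested, and $U'_1=U_1$. By this choice and (\ref{eq:block}), the right side of (\ref{eq:almost}) is at most
\begin{align*}
&\mu_m[\pi_m\HH(Y)-\HH(S)]+\sum_i\bigl[w_i\HH(S|U'_i)-(\mu_i\pi_i-\mu_{i-1}\pi_{i-1})\HH(Y|U'_i)\bigr]\\
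&\qquad=\sum_i\mu_i\bigl[\pi_i\II(U'_i;Y|U'_{i+1})-\II(U'_i;S|U'_{i+1})\bigr]\ \le\ \sigma(\mu,D^{(n)}).
\end{align*}
Letting $n\to\infty$ and using Lemma~\ref{lem:basic} proves (\ref{eq:goal}). The same lemma supplies the cardinality bound.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
Given a code, generate $G^n$ memorylessly from $Y^n$ with fresh randomness. Define
\[
U_j=(W_2,G^{j-1},Z_{j+1}^n),\qquad V_j=(W_2,S^{j-1},G_{j+1}^n),\qquad \hat U_j=(W_2,Y^{j-1},Z_{j+1}^n).
\]
In this proof, subscripts on $G$ are times. Fano's inequality, the equality $\HH(S^n|W_2)=n\HH(S)$ and two uses of (\ref{eq:csiszar}) give
\begin{align*}
nR_2-o(n)&\le\HH(Z^n)-n\HH(S)+[\HH(S^n|W_2)-\HH(G^n|W_2)]+[\HH(G^n|W_2)-\HH(Z^n|W_2)]\\
&\le\sum_j\bigl[\HH(Z_j)-\HH(S_j)+\HH(S_j|V_j)-\HH(G_j|V_j)+\HH(G_j|U_j)-\HH(Z_j|U_j)\bigr].
\end{align*}
For the sum rate,
\begin{align*}
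n[R_1+R_2+\HH(S)]-o(n)&\stackrel{(a)}{\le}\II(W_2;Z^n)+\II(W_1,S^n;Y^n|W_2)\\
&\stackrel{(b)}{\le}\sum_j\bigl[\HH(Z_j)-\HH(Y_j|X_j,S_j)+\HH(Y_j|\hat U_j)-\HH(Z_j|\hat U_j)\bigr]\\
&\stackrel{(c)}{\le}\sum_j\bigl[\HH(Z_j)-\HH(Y_j|X_j,S_j)+\HH(Y_j|U_j)-\HH(Z_j|U_j)\bigr],
\end{align*}
where (a) is Fano's inequality and (b) uses memorylessness and (\ref{eq:csiszar}). For (c), degradedness gives $\HH(Y_j|T)-\HH(Z_j|T)=\HH(Y_j|Z_j,T)-\HH(Z_j|Y_j)$ for $T=U_j$ and $T=\hat U_j$. Moreover, $U_j\leftrightarrow\hat U_j\leftrightarrow(Y_j,Z_j)$ is a Markov chain.

With a uniform time $J$, the variables $U=(J,U_J)$ and $V=(J,V_J)$ are in $\cP(D^{(n)})$ and satisfy (\ref{eq:outer}) up to $o(1)$. Only the laws of $(U,X,S)$ and $(V,X,S)$ matter. Carath\'eodory's theorem reduces each alphabet to $|\cX||\cS|+2$ values, and compactness lets us pass to the limit.

For the second inclusion, let $p(g|y)$ be the channel from $Y$ to $Z$. Then (\ref{eq:outer}) implies
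\[
R_2\le\II(V;Z)-\II(V;S),\qquad R_1+R_2\le\II(X,S;Y)-\HH(S).
\]
Such a pair lies in $\cT(\Delta)$ and satisfies (\ref{eq:KLouter}) with constant $U$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:quant}}\label{app:quant}
Both assertions rest on the following construction, which makes no assumption on the sign of $C(\Delta)$.

\begin{lemma}\label{lem:tensor}
Let $Z$ be a function of $Y$, and let a regular law $p^*$ attain $C(\Delta)$. There are $\lambda\in[0,1)$ and $L\ge1$ such that, for every $k$, the set $\tR^{(k)}(\Delta)$ contains $(C(\Delta)-(1+\epsilon_k)R,\,R)$ for $0\le R\le\tau_k$, where
\[
\epsilon_k=\frac{4\lambda^k}{(1-\lambda)^2},\qquad \tau_k=\frac{(1-\lambda)^2}{32\,kL^{2k}}.
\]
\end{lemma}
\noindent\textbf{Proof:}
Let $q$ be the law of $Y$ under $p^*$. It has full support by condition a). Norms and inner products below are those of $L^2(q)$ or $L^2(q\tk)$.

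By condition b), the support of $p^*$ contains two points $(x,s)$ and $(x',s)$ that give different probabilities to some value $z$ of $Z$. Let $g(y)$ be the indicator of $Z=z$, scaled so that $\|g\|=1$. Put
\[
\ell(y)=\frac{p(y|x,s)-p(y|x',s)}{q(y)},\qquad c=\frac{\langle g,\ell\rangle}{\|\ell\|^2},\qquad g_0=g-c\ell.
\]
Then $\langle g,\ell\rangle\ne0$, and so $\lambda:=\|g_0\|^2=\langle g,g_0\rangle<1$.

By condition a), there is a signed measure $\nu$ on the support of $p^*$ that the channel maps to $qg$. Let $\nu_0=\nu-c(\mathbf 1_{(x,s)}-\mathbf 1_{(x',s)})$. The channel maps $\nu_0$ to $qg_0$, and $\nu$ and $\nu_0$ have the same marginal on $\cS$. Choose $L\ge1$ with $|\nu|,|\nu_0|\le Lp^*$, and put $\eta=1/(4L^k)$. Let $U$ be uniform on $\{-1,1\}$, and define the law of $(X^k,S^k)$ given $U=u$ as
\begin{equation}\label{eq:perturb}
(p^*)\tk+u\eta\,\bigl(\nu\tk-\nu_0\tk\bigr).
\end{equation}
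The perturbation is bounded by $(p^*)\tk/2$ in absolute value and has zero marginal on $\cS^k$. Thus (\ref{eq:perturb}) is a probability law, and $U$ is independent of $S^k$. The unconditional law of $(X^k,S^k)$ is $(p^*)\tk$, so the distortion constraint holds.

Put $F=g\tk-g_0\tk$ and $\bar F=\EE[F(Y^k)|Z^k]$. Given $U=u$, the outputs $Y^k$ and $Z^k$ have densities $1+u\eta F$ and $1+u\eta\bar F$ with respect to their unconditional laws. Both $|\eta F|$ and $|\eta\bar F|$ are at most $1/2$. Since $g\tk$ is a unit-norm function of $Z^k$, and $\bar F$ is the projection of $F$ on the functions of $Z^k$,
\[
\|\bar F\|\ge\langle F,g\tk\rangle=1-\lambda^k\ge1-\lambda,\qquad \|F-\bar F\|^2\le\|F-g\tk\|^2=\lambda^k.
\]
The inequality $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$ gives
\[
\II(U;Z^k)\ge\tfrac12\eta^2\|\bar F\|^2\ge\tfrac12\eta^2(1-\lambda)^2=k\tau_k.
\]
Bounding divergence by the $\chi^2$ distance gives
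\begin{align*}
\II(U;Y^k|Z^k)&=\tfrac12\sum_{u}\DD\bigl(q\tk(1+u\eta F)\,\big\|\,q\tk(1+u\eta\bar F)\bigr)\\
&\le2\eta^2\|F-\bar F\|^2\le2\eta^2\lambda^k\le\epsilon_k\II(U;Z^k).
\end{align*}
The right side of (\ref{eq:k2}) is $\II(U;Z^k)$. The right side of (\ref{eq:k1}) is $kC(\Delta)-\II(U;Y^k)$, which is at least $kC(\Delta)-(1+\epsilon_k)\II(U;Z^k)$. Mixing with the point $(C(\Delta),0)$, obtained from a constant $U$, proves the lemma.\hfill$\blacksquare$

For the first assertion of the theorem, choose $\gamma>0$ with $\lambda\le(2L^2)^{-2\gamma}$. Given $0<R\le\tau_1$, let $k$ be the largest integer with $\tau_k\ge R$. Since $k+1\le2^k$, we have $R>\tau_{k+1}\ge\tau_1(2L^2)^{-k}$. Hence $\epsilon_k\le4(1-\lambda)^{-2}(R/\tau_1)^{2\gamma}$, which is at most $R^\gamma$ for small $R$. For small $R$ the stated pair is also non-negative. It therefore lies in $\cR^{(k)}(\Delta)\subseteq\cC_{B'}(\Delta)$.

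For the second assertion, apply the lemma at $\Delta_0$. For $\Delta>\Delta_0$, the convex set $\tR^{(k)}(\Delta)$ contains $(-(1+\epsilon_k)\tau_k,\tau_k)$ and $(C(\Delta),0)$. It therefore contains
\[
\Bigl(0,\ \frac{C(\Delta)}{1+\epsilon_k+C(\Delta)/\tau_k}\Bigr).
\]
Fix $k$ with $\epsilon_k\le\epsilon/2$. By compactness, $C(\Delta)\to0$ as $\Delta\downarrow\Delta_0$. Once $C(\Delta)\le\epsilon\tau_k/2$, the second coordinate is at least $(1-\epsilon)C(\Delta)$. Convexity then gives $(1-\epsilon)\cT(\Delta)\subseteq\cR^{(k)}(\Delta)\subseteq\cC_{B'}(\Delta)$. The other inclusion is part of Theorem~\ref{thm:outer}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:example}}\label{app:example}
\subsubsection{The threshold}
The quantity $\II(X,S;Y)$ is a continuous concave function $I(v)$ of $v=\Pr[S=0,X=1]\in[0,19/20]$. The least distortion for a given $v$ is $v$. At both endpoints, the row of (\ref{eq:example}) is determined by $S$. There $I(v)=\II(S;Y)<\HH(S)$, because $Y=2$ can occur with either host value.

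At $v=1/2$, the indicator of $\{S=0,X=1\}$ is a fair bit. It is determined by $Y$ unless $Y=2$, and $\Pr[Y=2]\le2/3$. Hence $I(1/2)\ge\frac13\ln2>0.2>\HH(S)$.

Let $\Delta_0\in(0,1/2)$ be the smallest root of $I(v)=\HH(S)$. Then $C(\Delta_0)=0$, and concavity gives $C(\Delta)>0$ for $\Delta>\Delta_0$. For $\Delta\ge\Delta_0$, an optimal $v$ is not an endpoint, so all three rows of (\ref{eq:example}) are used. These rows are linearly independent, and the first two give different laws to $Z$. Every optimal law is therefore regular.

\subsubsection{The $k$-letter bound}
Fix $\Delta>\Delta_0$ and an optimal law $p^*$ with output law $q$. Let $\mathbf W$ be the channel (\ref{eq:example}), $\mathbf K$ the deterministic channel from $Y$ to $Z$, and $\mathbf Q$ the reverse channel from $Z$ to $Y$ under $q$. Put
\[
\alpha=\mathbf Q(1|0),\qquad \kappa=\frac{2\rho}{1-\rho+2\alpha\rho}.
\]
Note that $\kappa\le3\rho$ and $\kappa\alpha\le2\rho/(1+\rho)\le1/2$. Define a signed matrix $\mathbf\Psi$ from $\cY$ to $\{0,1\}$ by
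\[
\mathbf\Psi(1|0)=\kappa\alpha,\quad \mathbf\Psi(1|1)=-\kappa(1-\alpha),\quad \mathbf\Psi(1|2)=1,\quad \mathbf\Psi(0|y)=1-\mathbf\Psi(1|y).
\]
It has three properties.
\begin{itemize}
\item[(i)] $\mathbf{Q\Psi}$ and $\mathbf{QK}$ both equal the identity.
\item[(ii)] Each row of $\mathbf\Psi-\mathbf K$ has $\ell_1$ norm at most $2\kappa\le6\rho$. Hence each row of $\mathbf\Psi\tk-\mathbf K\tk$ has $\ell_1$ norm at most $\beta:=(1+6\rho)^k-1$.
\item[(iii)] $(\mathbf{W\Psi})(z|x,s)=\mathbf\Lambda(z|s)$ for a stochastic matrix $\mathbf\Lambda$ whose entries are at least $1/6$.
\end{itemize}
The first two are immediate. For (iii), the choice of $\kappa$ makes the two rows with $s=0$ give the same value,
\[
\mathbf\Lambda(1|0)=\frac{1-\rho}2+\frac{1+\rho}2\kappa\alpha=\frac{1+\rho}2-\frac{1-\rho}2\kappa(1-\alpha)\in\Bigl[\frac13,\frac23\Bigr].
\]
The last row gives $\mathbf\Lambda(0|1)=(1-\rho)(1-\kappa\alpha)/2\in[1/6,1/2]$.

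Let $(R_1,R_2)$ satisfy (\ref{eq:kletter}). Let $P_u$ and $a_u=P_u\mathbf K\tk$ be the laws of $Y^k$ and $Z^k$ given $U=u$. Put
\[
\tilde P_u=a_u\mathbf Q\tk,\qquad E=\sum_up(u)\,\DD(P_u\|\tilde P_u).
\]
We show that $E$ is at most the loss in sum rate, and then that $E$ controls $R_2$.

The time average of the laws of $(X_j,S_j)$ is feasible in (\ref{eq:C}). The derivative of $\II(X,S;Y)$ at $p^*$ towards this average is therefore non-positive. That is,
\[
\frac1k\sum_j\EE\,\DD\bigl(\mathbf W(\cdot|X_j,S_j)\,\|\,q\bigr)\le C(\Delta)+\HH(S).
\]
The sum on the left equals $\II(X^k,S^k;Y^k)+\DD(P_{Y^k}\|q\tk)$. Adding (\ref{eq:k1}) and (\ref{eq:k2}), we obtain
\begin{align}
k(R_1+R_2)&\le\II(X^k,S^k;Y^k)-k\HH(S)-\II(U;Y^k|Z^k)\nonumber\\
&\le kC(\Delta)-\DD(P_{Y^k}\|q\tk)-\II(U;Y^k|Z^k)\le kC(\Delta)-E.\label{eq:loss}
\end{align}
The last step holds because $E=\II(U;Y^k|Z^k)+\DD(P_{Y^k|Z^k}\|\mathbf Q\tk\,|\,P_{Z^k})$, and the conditional divergence is at most $\DD(P_{Y^k}\|q\tk)$.

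Next put $b_u=P_u\mathbf\Psi\tk$. By (iii), $b_u=P_{S^k|u}\mathbf\Lambda\tk$, which is a probability law. By (i),
\[
b_u-a_u=(P_u-\tilde P_u)(\mathbf\Psi\tk-\mathbf K\tk).
\]
With $e_u=\|a_u-b_u\|_1$, property (ii) and Pinsker's inequality give
\begin{equation}\label{eq:eu}
\sum_up(u)\,e_u^2\le2\beta^2E.
\end{equation}

Let $b=P_{S^k}\mathbf\Lambda\tk$, $D_u=\DD(P_{S^k|u}\|P_{S^k})$ and $\omega=6^{-k}$. All entries of $\mathbf\Lambda\tk$, $b_u$ and $b$ are at least $\omega$. Then
\begin{align*}
\DD(a_u\|b)&=\DD(a_u\|b_u)+\DD(b_u\|b)+\sum_{z^k}[a_u(z^k)-b_u(z^k)]\ln\frac{b_u(z^k)}{b(z^k)}\\
&\stackrel{(a)}{\le}\frac{e_u^2}{\omega}+(1-\omega)D_u+\frac{e_u\sqrt{2D_u}}{\omega}\\
&\stackrel{(b)}{\le}D_u+\frac{e_u^2}{\omega}+\frac{e_u^2}{2\omega^3}\ \le\ D_u+\frac{e_u^2}{\omega^3}.
\end{align*}
Step (a) bounds the three terms in turn.
\begin{itemize}
\item The first is at most the $\chi^2$ distance.
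\item For the second, write $\mathbf\Lambda\tk$ as a mixture of a constant channel, with weight $\omega$, and another channel. Then use convexity of divergence and data processing.
\item For the third, $|\ln(b_u/b)|\le\|b_u-b\|_1/\omega\le\|P_{S^k|u}-P_{S^k}\|_1/\omega\le\sqrt{2D_u}/\omega$.
\end{itemize}
Step (b) is the inequality between arithmetic and geometric means.

Now $\II(U;Z^k)\le\sum_up(u)\DD(a_u\|b)$ and $\II(U;S^k)=\sum_up(u)D_u$. Averaging over $u$ and using (\ref{eq:eu}) gives
\[
kR_2\le\II(U;Z^k)-\II(U;S^k)\le2\beta^2\omega^{-3}E=\Gamma_kE.
\]
Together with (\ref{eq:loss}), this is (\ref{eq:kconverse}).

\subsubsection{The two consequences}
Fix $\rho$, $\Delta>\Delta_0$ and $k$. The achievable pairs in the first part of Theorem~\ref{thm:quant} violate (\ref{eq:kconverse}) as soon as $\Gamma_kR^\gamma<1$. This proves the first consequence.

For the second, choose $\rho$ so small that $\Gamma_k\le\epsilon$. Since $\Gamma_l\le\Gamma_k$ for $l\le k$, inequality (\ref{eq:kconverse}) gives $R_2\le\epsilon C(\Delta)$ in $\cR^{(l)}(\Delta)$ for all $\Delta>\Delta_0$. The claim about $\cC_{B'}(\Delta)$ holds for $\Delta$ near $\Delta_0$ by the second part of Theorem~\ref{thm:quant}.

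Finally, let $V$ be a bit independent of $S$ with $\Pr[V=1]=20\Delta_0/19$, let $X=\max(V,S)$, and let $U$ be constant. This law has $v=\Delta_0$ and distortion $\Delta_0$. By (\ref{eq:KLouter}), the pair $(0,\II(V;Z))$ lies in $\cR^o_{\rm KL}(\Delta)$ for all $\Delta\ge\Delta_0$. Here $\II(V;Z)>0$ does not depend on $\Delta$, whereas $C(\Delta)\to0$ as $\Delta\downarrow\Delta_0$. All three claims therefore hold for $\Delta$ sufficiently close to $\Delta_0$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{chen01} B.~Chen and G.~W. Wornell, ``Quantization index modulation: A class of provably good methods for digital watermarking and information embedding,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{moulin03} P.~Moulin and J.~A. O'Sullivan, ``Information-theoretic analysis of information hiding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{gp80} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, pp.~19--31, 1980.
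\bibitem{kalker02} T.~Kalker and F.~M.~J. Willems, ``Capacity bounds and constructions for reversible data-hiding,'' in \emph{Proc. Int. Conf. Digital Signal Processing}, 2002.
\bibitem{kl07} S.~Kotagiri and J.~N. Laneman, ``Variations on information embedding in multiple access and broadcast channels,'' arXiv:0711.2762, 2007.
\bibitem{steinberg05} Y.~Steinberg, ``Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~2867--2877, 2005.
\bibitem{farsani11} R.~Khosravi-Farsani and F.~Marvasti, ``Capacity bounds for multiuser channels with non-causal channel state information at the transmitters,'' arXiv:1102.3410, 2011.
\bibitem{lw13} A.~Lapidoth and L.~Wang, ``The state-dependent semideterministic broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013; arXiv:1111.1144.
\bibitem{tyagi09} H.~Tyagi, ``Capacity region of a state dependent degraded broadcast channel with noncausal transmitter CSI,'' arXiv:0910.0650, 2009.
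\bibitem{ny17} C.~Nair and M.~Yazdanpanah, ``Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.
\bibitem{hll26} M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.
\bibitem{gn22} A.~Gohari and C.~Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{wss06} H.~Weingarten, Y.~Steinberg, and S.~Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{ty12} D.~Tse and R.~Yates, ``Fading broadcast channels with state information at the receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012; arXiv:0904.3165.
\bibitem{bz08} S.~Borade and L.~Zheng, ``Euclidean information theory,'' in \emph{Proc. Int. Zurich Seminar on Communications}, 2008.
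\bibitem{ek11} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{han78} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol.~36, 1978.
\end{thebibliography}

\end{document}
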